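\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{pifont}
\usepackage{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ath}{\bar{\boldsymbol{\theta}}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\tg}{\tilde{\boldsymbol{g}}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bh}{\boldsymbol{h}}

\begin{document}

\title{A One-Line Proof of the Convergence Theorem for Federated Learning with Local Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling federated learning (ISFL) lets each client resample its data by category in order to counter label skew. Its main guarantee, due to Zhu, Shi, Fan, Peng and Letaief, bounds the average squared gradient norm of the global loss. The original proof combines a descent inequality, a model deviation lemma and a decomposition of the sampling error. We show that one application of Jensen's inequality suffices. The argument uses just one hypothesis of the original proof, a category-wise gradient bound. It works at each epoch, almost surely and for every learning rate, and it lowers the coefficient $2C$, where $C$ is the number of categories, to the optimal value $1$. An example shows that the hypothesis cannot be dropped. The proof also reveals that the original bound is never better than the estimate available from the hypothesis alone. As a separate supplement, we give a refinement whose error floor vanishes when the aggregated sampling distribution equals the global one.
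\end{abstract}

\section{Introduction}

\subsection{Background}
In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data, and a server averages their models at regular intervals \cite{mcmahan}. When label frequencies vary across clients, the local models are pulled in different directions. Zhu \etal\ \cite{isfl} proposed ISFL as a remedy: client $k$ draws its categories from a chosen distribution $\bq^k$. Their main result \cite[Theorem 1]{isfl} is a gradient norm bound for nonconvex losses. It contains a multiplier $\rho_\cT(\bq^k)$, which they then use as the objective for designing sampling weights.

\subsection{Motivation}
The proof in \cite[Appendix A]{isfl} follows the training dynamics. It bounds the distance between local and averaged models, expands the loss along one step, and separates the gradient noise from its mean. It then splits the remaining error into drift and sampling bias, recombines these by the Cauchy--Schwarz inequality, and telescopes.

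To control the bias, that proof assumes that the gradient of each category at the averaged model is bounded by $G(t)$. This puts a term $2CG^2(t)$ into the result. But the global gradient is a convex combination of those same category gradients, so its squared norm is at most $G^2(t)$. All other terms of the bound are nonnegative, and the theorem follows without any analysis of the dynamics.

\subsection{Related Work}
The only earlier proof of the theorem that we know is the one in \cite{isfl}. Its method belongs to the analysis of local SGD developed by Stich \cite{stich} and Yu \etal\ \cite{yu}, among others. The closest precedent for our observation is due to Khaled \etal\ \cite[Section 2.2]{khaled}. They warned that a bounded gradient assumption can make a guarantee vacuous, since it limits the gradients as well as their dissimilarity. We apply this general warning to the ISFL bound.

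Our supplementary results use known tools. Ajalloeian and Stich \cite{biased} gave a descent inequality for biased SGD, and showed that an error floor is unavoidable by examining zeros of the biased gradient. Our examples use the same device. Zhao \etal\ \cite{zhao} measured label skew by an $\ell_1$ distance. An error floor governed by the mismatch between effective and true label distributions appears in \cite{robust}, for unreliable networks. Nair \etal\ \cite{nair} recently obtained an $O(T^{-1/2})$ rate for FedAvg under bounded category gradients.

\subsection{Contributions \& Paper Organization}
\begin{itemize}
\item We prove \cite[Theorem 1]{isfl} in one line, with fewer hypotheses and a stronger conclusion.
\item We show that the one remaining hypothesis cannot be dropped and that our constant is optimal.
\item We add a refinement that tends to zero under unbiased aggregate sampling. The main proof does not use it.
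\end{itemize}

Section \ref{sec:pre} fixes the model, and Section \ref{sec:theory} states the results. Section \ref{sec:eval} tests their sharpness on explicit instances, and Section \ref{sec:con} concludes. The main proof is Appendix \ref{app:A}, and the refinement is proved in Appendix \ref{app:B}.

\section{Preliminaries and ISFL Framework}
\label{sec:pre}
We work in the setting of \cite{isfl}, with the symbols of Table \ref{tab}. The vectors $\boldsymbol{\pi}$, $\bp$ and $\bq^k$ are probability vectors, and $\|\cdot\|$ is the Euclidean norm.

\begin{table}[htbp]
\renewcommand\arraystretch{1.25}
\centering
\caption{\upshape Main Notations.}
\label{tab}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
\hline
$K$, $C$ & Numbers of clients and of categories.\\
$E_l$, $\eta$ & Aggregation period and learning rate.\\
$\boldsymbol{\pi}=\{\pi_k\}$ & Aggregation weights.\\
$\bp=\{p_i\}$ & Category distribution of the global data.\\
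$\bq^k=\{q_i^k\}$ & Category distribution sampled by client $k$.\\
$\bth_t^k$, $\ath_t$ & Local model and average $\sum_k\pi_k\bth_t^k$.\\
$\cT$ & A range of $T$ epochs, from $T_0$ to $T_1$.\\
$t_c$ & Last aggregation epoch, $\lfloor t/E_l\rfloor E_l$.\\
$\E_t$ & Expectation over fresh samples, given the past.\\
\hline
\end{tabular}
\end{table}

\subsection{Federated Learning for Non-i.i.d. Data}
Let $\ell(\xi_i;\bth)$ be the differentiable loss of model $\bth$ on a sample $\xi_i$ of category $i$, and let $\ell_i(\bth)$ be its average over the data of that category. Thus $\nabla\ell_i(\bth)=\E_{\xi_i}\nabla\ell(\xi_i;\bth)$. The global loss and its optimal value are
\begin{equation}
\label{eq:loss}
\ell(\bth)=\sum_{i=1}^Cp_i\ell_i(\bth),\qquad \ell^*=\inf_{\bth}\ell(\bth)>-\infty .
\end{equation}

\subsection{ISFL Framework}
All clients start from a common model. At epoch $t$, client $k$ computes a stochastic gradient $\tg_t^k$ with mean
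\begin{equation}
\label{eq:mean}
\bg_t^k:=\E_t\,\tg_t^k=\sum_{i=1}^Cq_i^k\nabla\ell_i(\bth_t^k),
\end{equation}
and moves to $\bth_t^k-\eta\tg_t^k$. After every $E_l$ steps, each local model is replaced by the weighted average of all of them.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Convergence Analysis with Local Importance Sampling}
The original proof uses the condition $\eta\bar L_\cT\le1$ and the three hypotheses below. We list all three because they define the constants in the bound. Our proof needs only the third.

\begin{assumption}[Smoothness {\cite[Assumption 1]{isfl}}]
\label{as:1}
Each $\nabla\ell_i$ is $L_i(\cT)$-Lipschitz during $\cT$.
\end{assumption}

Put $\bar L_\cT=\sum_ip_iL_i(\cT)$. Let $L_{k,i}(\cT)\le L_i(\cT)$ be a Lipschitz constant of $\nabla\ell_i$ that is valid for the pairs $(\bth_t^k,\ath_t)$, $t\in\cT$.

\begin{assumption}[Local gradients {\cite[Assumption 2]{isfl}}]
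\label{as:2}
For all $k$ and $t$,
\begin{equation}
\E_t\|\tg_t^k-\bg_t^k\|^2\le\sigma_k^2(t),\qquad \E_t\|\tg_t^k\|\le G(t).
\end{equation}
\end{assumption}

\begin{assumption}[Category gradients {\cite[Appendix A-B]{isfl}}]
\label{as:3}
For all $i$ and all $t\in\cT$,
\begin{equation}
\label{eq:cat}
\E_t\|\nabla\ell(\xi_i;\ath_t)\|\le G(t).
\end{equation}
\end{assumption}

Assumption \ref{as:3} is not an addition of ours. In \cite{isfl} it is imposed on $G(t)$ inside the proof of Theorem 1, in the sentence that invokes Lemma 1. It must be read as part of that theorem, which is false without it (Section \ref{sec:need}).

\begin{theorem}[Convergence bound]
\label{thm:1}
Under Assumption \ref{as:3}, for every $\eta>0$ and all $\{\bq^k\}$, almost surely
\begin{equation}
\label{eq:point}
\|\nabla\ell(\ath_t)\|^2\le G^2(t)\qquad\text{for all }t\in\cT .
\end{equation}
In particular, the bound of \cite[Theorem 1]{isfl} holds almost surely, and hence also in expectation:
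\begin{align}
\frac1T\sum_{t=T_0}^{T_1}&\|\nabla\ell(\ath_t)\|^2\le\frac{2\big(\ell(\ath_{T_0})-\ell^*\big)}{\eta T}+\psi(\cT)\notag\\
&\quad+\frac{2\eta^2E_l}{T}\sum_{k=1}^K\pi_k\rho_\cT(\bq^k)\sum_{t=T_0}^{T_1}\phi_k(t).
\label{eq:main}
\end{align}
Here, with $\bar\sigma^2(t)=\sum_k\pi_k\sigma_k^2(t)$,
\begin{align}
\psi(\cT)&=\frac1T\sum_{t=T_0}^{T_1}\big[\eta\bar L_\cT\bar\sigma^2(t)+2CG^2(t)\big],\label{eq:psi}\\
\phi_k(t)&=\sum_{\tau=t_c}^{t-1}\big[2G^2(\tau)+\sigma_k^2(\tau)+\bar\sigma^2(\tau)\big],\\
\rho_\cT(\bq^k)&=\big(1+\|\bp-\bq^k\|^2\big)\sum_{i=1}^Cq_i^kL_{k,i}^2(\cT).
\end{align}
\end{theorem}

Appendix \ref{app:A} contains the whole proof.

\begin{remark}[Comparison with the original proof]
The original proof uses \eqref{eq:cat} to bound
\[
\sum_k\pi_k\big(1+\|\bp-\bq^k\|^2\big)\sum_i\E\|\nabla\ell_i(\ath_t)\|^2
\]
by $2CG^2(t)$. The factor in parentheses can approach $3$, so in general that step yields only $3C$. Theorem \ref{thm:1} confirms the stated constant. If one instead takes the outcome of that step as the hypothesis, our argument still gives \eqref{eq:main} in expectation. Indeed, the displayed quantity is at least $\sum_ip_i\E\|\nabla\ell_i(\ath_t)\|^2\ge\E\|\nabla\ell(\ath_t)\|^2$.
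\end{remark}

\begin{remark}[What the bound certifies]
Whatever the sampling strategy, the right side of \eqref{eq:main} is at least $2C$ times the time average of the bound \eqref{eq:point}. So \eqref{eq:main} by itself certifies neither progress in training nor a gain from minimizing $\rho_\cT$. This has no bearing on the improvements measured experimentally in \cite{isfl}.
\end{remark}

\subsection{A Sampling-Dependent Refinement}
An analysis of the dynamics becomes useful when it brings the coefficient of $G^2(t)$ below $1$. This is possible if the clients' sampling biases nearly cancel. Define
\begin{equation}
\bar q_i=\sum_{k=1}^K\pi_kq_i^k,\qquad \delta=\sum_{i=1}^C|\bar q_i-p_i| .
\end{equation}

\begin{theorem}[Refined bound]
\label{thm:2}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $\eta\bar L_\cT\le1$. Then \eqref{eq:main} holds in expectation with $2C$ in \eqref{eq:psi} replaced by $\min\{1,4\delta\}$, and with $\rho_\cT(\bq^k)$ replaced by
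\[
B_k=\sum_iq_i^kL_{k,i}^2(\cT)\le\rho_\cT(\bq^k).
\]
\end{theorem}

We prove this in Appendix \ref{app:B}.

\begin{remark}[Unbiased aggregate sampling]
Suppose that $\delta=0$ and that $E_l$, $G$, $\sigma_k$, $L_i$ and the initial gap are bounded independently of $T$. With $\eta=T^{-1/2}$, the refined bound is $O(T^{-1/2})$, the familiar rate for FedAvg \cite{yu,nair}. The individual $\bq^k$ may still be far from $\bp$.
\end{remark}

\section{Analytical Evaluation}
\label{sec:eval}
Both instances below have one client, a scalar model, $T_0=0$ and constant $G$. They use the exact gradient \eqref{eq:mean}, so $\sigma_1=0$.

\subsection{Necessity of the Hypothesis}
\label{sec:need}
Take $\bp=(\frac12,\frac12)$, $\bq^1=(\frac34,\frac14)$, $\theta_0=0$ and
\[
\ell_1(\theta)=\tfrac12(\theta+1)^2,\qquad \ell_2(\theta)=\tfrac12(\theta-3)^2 .
\]
The resampled gradient equals $\theta$, so the model stays at $0$. Assumptions \ref{as:1} and \ref{as:2} therefore hold with $L_1=L_2=1$ and $G=0$. The global loss is $\frac12(\theta-1)^2+2$, and \eqref{eq:main} would read $1\le1/(\eta T)$. For every learning rate, this fails once $T>1/\eta$. Hence no proof can derive \eqref{eq:main} from Assumptions \ref{as:1} and \ref{as:2} and the condition $\eta\bar L_\cT\le1$ alone.

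\subsection{Optimality of the Constant}
Take $C\ge2$, $\bq^1=(1,0,\dots,0)$, $\ell_1=0$, and $\ell_i(\theta)=\theta^2/2$ for $i\ge2$. The model never moves, and $\rho_\cT(\bq^1)=0$ because $L_1=0$. Suppose that \eqref{eq:main} holds in expectation with a coefficient $c$ in place of $2C$. Letting $T\to\infty$ gives
\begin{equation}
\label{eq:sharp}
(1-p_1)^2\,\E\,\theta_0^2\le cG^2 .
\end{equation}
All three assumptions hold with $\theta_0=G=1$, and letting $p_1\to0$ forces $c\ge1$. So the coefficient $1$ provided by \eqref{eq:point} is optimal, even if all other terms of \eqref{eq:main} are kept.

This instance also shows why the expectation in \eqref{eq:cat}, written without a subscript in \cite{isfl}, must be taken with the current model fixed. Let $p_1=\frac12$, and let $\theta_0$ be $1$ with probability $\varepsilon$ and $0$ otherwise. A first-moment bound averaged over $\theta_0$ holds with $G=\varepsilon$. Yet \eqref{eq:sharp} becomes $\varepsilon/4\le c\varepsilon^2$, which fails for small $\varepsilon$ whatever the value of $c$.

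\section{Conclusion}
\label{sec:con}
The ISFL convergence theorem follows from its category-wise gradient bound by convexity of the squared norm. Smoothness, the variance bound, the restriction on the learning rate and the update rule are not needed. They matter for bounds such as Theorem \ref{thm:2}, whose error floor depends on the aggregate bias $\delta$. Since $\delta$ couples the clients, a natural next question is whether choosing the sampling distributions jointly improves ISFL in practice.

\appendices

\section{Proof of the Convergence Theorem}
\label{app:A}
\begin{proof}[Proof of Theorem \ref{thm:1}]
For each $t\in\cT$,
\begin{equation}
\|\nabla\ell(\ath_t)\|^2
\overset{\text{\ding{192}}}{\le}\sum_{i=1}^Cp_i\|\nabla\ell_i(\ath_t)\|^2
\overset{\text{\ding{193}}}{\le}G^2(t).
\end{equation}
Step \ding{192} is Jensen's inequality for $\nabla\ell=\sum_ip_i\nabla\ell_i$. Step \ding{193} is Assumption \ref{as:3}, since $\|\nabla\ell_i(\ath_t)\|\le\E_t\|\nabla\ell(\xi_i;\ath_t)\|$. This proves \eqref{eq:point}. Averaging over $t$ gives \eqref{eq:main}, whose right side is $\frac{2C}{T}\sum_tG^2(t)$ plus nonnegative terms.
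\end{proof}

\section{Proof of the Refined Bound}
\label{app:B}
The descent step below is standard \cite[Lemma 2]{biased}, and \eqref{eq:drift} reproves \cite[Lemma 1]{isfl}. The departure from \cite{isfl} is the treatment of the bias in \eqref{eq:split}.

\begin{proof}[Proof of Theorem \ref{thm:2}]
The bound with coefficient $1$ follows from \eqref{eq:point}, so it remains to obtain $4\delta$. Fix $t\in\cT$ and write
\[
\bu=\nabla\ell(\ath_t),\quad \bg=\sum_k\pi_k\bg_t^k,\quad \bh=\sum_i\bar q_i\nabla\ell_i(\ath_t).
\]
By Assumptions \ref{as:2} and \ref{as:3}, each of these vectors has norm at most $G(t)$, and $\|\bh-\bu\|\le\delta G(t)$.

Aggregation preserves the average, so $\ath_{t+1}=\ath_t-\eta\tg_t$ with $\tg_t=\sum_k\pi_k\tg_t^k$. This vector has conditional mean $\bg$ and, by Jensen's inequality, conditional variance at most $\bar\sigma^2(t)$. Smoothness gives
\[
\E_t\ell(\ath_{t+1})\le\ell(\ath_t)-\eta\langle\bu,\bg\rangle+\frac{\eta^2\bar L_\cT}{2}\big(\|\bg\|^2+\bar\sigma^2(t)\big).
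\]
Using $\eta\bar L_\cT\le1$ and completing the square, we get
\begin{align}
\|\bu\|^2\le{}&\frac2\eta\big(\ell(\ath_t)-\E_t\ell(\ath_{t+1})\big)\notag\\
&+\eta\bar L_\cT\bar\sigma^2(t)+\|\bg-\bu\|^2 .
\label{eq:descent}
\end{align}
The last term satisfies
\begin{align}
\|\bg-\bu\|^2&=\|\bg-\bh\|^2+\langle\bh-\bu,\,2\bg-\bh-\bu\rangle\notag\\
&\le\sum_k\pi_kB_k\|\bth_t^k-\ath_t\|^2+4\delta G^2(t).
\label{eq:split}
\end{align}
Here we applied the Cauchy--Schwarz inequality to the inner product, and Jensen's inequality to
\[
\bg-\bh=\sum_{k,i}\pi_kq_i^k\big[\nabla\ell_i(\bth_t^k)-\nabla\ell_i(\ath_t)\big].
\]
Finally, $\bth_t^k-\ath_t=-\eta\sum_{\tau=t_c}^{t-1}(\tg_\tau^k-\tg_\tau)$ has fewer than $E_l$ summands. Also $\E\|\tg_\tau^k\|^2\le G^2(\tau)+\sigma_k^2(\tau)$ and $\E\|\tg_\tau\|^2\le G^2(\tau)+\bar\sigma^2(\tau)$. Therefore
\begin{align}
\E\|\bth_t^k-\ath_t\|^2&\le2\eta^2E_l\sum_{\tau=t_c}^{t-1}\big(\E\|\tg_\tau^k\|^2+\E\|\tg_\tau\|^2\big)\notag\\
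&\le2\eta^2E_l\phi_k(t).
\label{eq:drift}
\end{align}
Insert \eqref{eq:split} into \eqref{eq:descent}, take expectations, apply \eqref{eq:drift} and average over $t$. The losses telescope, and $\E\ell(\ath_{T_1+1})\ge\ell^*$ finishes the proof.
\end{proof}

\begin{remark}[Terminal loss in place of the optimum]
Following \cite[Remark 1]{isfl}, we have taken $\ell^*$ to be the optimal loss. Under the hypotheses of Theorem \ref{thm:2}, \eqref{eq:main} also holds in expectation with $\E\ell(\ath_{T_1+1})$ in its place. For $C\ge2$, insert $\|\bg-\bu\|^2\le4G^2(t)\le2CG^2(t)$ into \eqref{eq:descent} and telescope; no deviation estimate is needed. For $C=1$ we have $\delta=0$, and the proof above gives the claim before its last step.
\end{remark}

\end{document}
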